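# Explicit exact penalty functions of polynomial size for minimization over rational polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a nonempty polyhedron given by rational inequalities. We show that, after polynomially many inequalities $0\le 0$ are appended, the distance from any point to $X$ equals the distance from its constraint residual to the nonpositive orthant, measured in a suitable Euclidean norm. The norm can be computed in polynomial time, and no constraint qualification is needed. This identity removes the projection from the exact penalty function of Li and Peng. For every twice continuously differentiable objective with bounded Hessian, we obtain a closed-form, continuously differentiable function of the original variables and of polynomially many auxiliary ones. Its stationary points, local minimizers and global minimizers correspond one-to-one to those of the constrained problem. For a quadratic objective it is piecewise quadratic, and it is convex if that objective is convex. In the same one-to-one sense, every rational quadratic program over a polytope is equivalent to a quadratic program over a cube with the same number of negative eigenvalues.

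## 1 Introduction

This paper is concerned with the linearly constrained problem

$$\min_{x\in X} f(x),\qquad X=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where $f$ is twice continuously differentiable, $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, and $X\neq\emptyset$. The constraints may be redundant or degenerate, and $X$ may be unbounded or have empty interior. A point $x\in X$ is a KKT point if $(y-x)^T\nabla f(x)\ge0$ for all $y\in X$. We write $\|\cdot\|$ for the Euclidean norm, $d_X$ for the distance to $X$, $\Pi_X$ for the projection onto $X$, and $t_+=\max\{0,t\}$. Maxima and minima of vectors are taken componentwise. The *size* of rational data is their binary length.

A continuously differentiable exact penalty function turns (1) into a smooth unconstrained problem. The classical constructions [3, 6] and their recent versions [4, 21] rely on linear independence or constant rank of constraint gradients. Li and Peng [12] avoided such conditions by subtracting Fukushima's regularized gap function [8] from $f$. With $z_\alpha(x)=x-\alpha\nabla f(x)$, their function is

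$$P_\alpha(x)=f(x)-\frac\alpha2\|\nabla f(x)\|^2+\frac1{2\alpha}\,d_X(z_\alpha(x))^2.\tag{2}$$

It is now also known as the forward–backward envelope [15]. Every evaluation of $P_\alpha$ requires a projection onto $X$. Li and Peng gave explicit forms for a box, a ball and an ice-cream cone, and named the projection as one of the two main difficulties in all other cases. Even for quadratic programs, the explicit piecewise quadratic reformulations known to us either treat bound constraints [11, 12] or pass to the dual of a strictly convex program [13].

We give an explicit form for every rational polyhedron. Let $\bar A$ and $\bar b$ denote $A$ and $b$ with $p-m$ zero rows appended. Our main result (Theorem 6 and Corollary 7) is that one can compute, in polynomial time, a number $p$ and a positive definite $p\times p$ matrix $W$ such that

$$d_X(z)^2=\min_{s\ge0}\ (\bar Az-\bar b+s)^TW(\bar Az-\bar b+s)\qquad\text{for all }z\in\mathbb R^n.\tag{3}$$

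Hoffman's theorem [10] says that the constraint violation bounds the distance up to a constant. Identity (3) says that, in the right norm, the two are equal.

From $W$ we obtain a positive definite matrix $V$ and a number $\rho>0$, and we define on $\mathbb R^n\times\mathbb R^p$

$$\Psi_\alpha(x,v)=f(x)-\frac\alpha2\|\nabla f(x)\|^2+\frac1{2\alpha}v^TVv+\frac\rho{2\alpha}\big\|\big(\bar Az_\alpha(x)-\bar b-v\big)_+\big\|^2.\tag{4}$$

This formula contains no projection and no inner problem. It is an exact penalty function whenever $\alpha\|\nabla^2f(x)\|<1$ for all $x$, which is the condition used in [12]. The data $V$ and $\rho$ depend on $(A,b)$ only, so one construction serves all objectives. If $f$ is a convex quadratic function, then $\Psi_\alpha$ is convex.

It also follows that every rational quadratic program over a polytope is equivalent to one over a cube. The equivalence preserves all KKT points, local minimizers, global minimizers and their values. The closest earlier result that we know is the CLS-completeness theorem of Fearnley, Goldberg, Hollender and Savani [5]. It reduces the search for one KKT point to the case of a box, but does not provide such a correspondence.

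The idea behind (3) is as follows. The dual of the projection problem has Hessian $AA^T$, which is singular when the rows of $A$ are dependent. Adding $\varepsilon I$ changes the optimal value. We add instead a quadratic form in more variables that makes the Hessian positive definite and is nonnegative on the orthant. For every $z$, this form vanishes at a point lying over an optimal multiplier, so the optimal value is unchanged. The form encodes a computation of that multiplier which is exact for all real inputs and never branches.

Several ingredients have earlier sources. Alternating approximate solutions with the elimination of large variables is Tardos's method [19]; see also [2]. Regularization of linear programs goes back to [14]. Exact computation without branching was studied by Hertrich and Sering [9], and $(\max,+,-)$-circuits of polynomial size for the support functions of the matching polytope and other tractable polytopes were recently obtained in [20]. Our computation has to divide by determinants as well, and has to fit inside a single convex minimization. Merit functions of the type (13) below appear in [7], and geometrically decreasing weights were used in [5] to place a circuit inside a quadratic program.

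Section 2 constructs the computation of multipliers, and Sect. 3 proves (3). Section 4 treats stationary points, minimizers and convexity. Section 5 shows that the auxiliary variables are needed and determines, up to a polynomial, the least size of a convex formula of this type. Section 6 concludes.

## 2 Optimal multipliers and chains of quadratic programs

Let $K=\{A^T\lambda:\lambda\ge0\}$. For $u\in K$, linear programming duality gives

$$\max_{x\in X}u^Tx=\min\{b^T\lambda: A^T\lambda=u,\ \lambda\ge0\}.\tag{5}$$

A minimizer on the right is called an *optimal multiplier* for $u$. We shall compute one in the following model.

A *chain* with input $u$ consists of vectors $h_1,\dots,h_J$, defined successively by

$$h_j=\arg\min_{h\ge0}\Big\{\tfrac12h^TM_jh-h^T\ell_j\Big\},\tag{6}$$

together with an output $\ell_{J+1}$. Each $M_j$ is a fixed rational symmetric positive definite matrix. Each $\ell_j$ is a fixed rational linear function of $u,h_1,\dots,h_{j-1}$. The *dimension* of the chain is the total number of entries of $h_1,\dots,h_J$. A zero input gives a zero output.

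A scalar step with $M_j=1$ produces $(\ell_j)_+$. Hence chains can form maxima, minima and the norm $\|\cdot\|_1$, and can sort $m$ numbers in $O(m^2)$ steps.

We call a chain *small* if it can be constructed from $(A,b)$ in polynomial time and its dimension is bounded by a polynomial in the size of $A$ alone. Polynomially many such chains, with common bounds, compose to a small chain. Indeed, the new coefficients are entries of a product of polynomially many given matrices.

Scaling the rows of $(A,b)$ by positive numbers only rescales the multipliers, and scaling $b$ by a positive number does not change them. In this section we therefore assume that $A$ and $b$ are integral.

A set $S$ of row indices is *independent* if the corresponding submatrix $A_S$ has linearly independent rows. For such a set, let $L_S$ be the $m\times n$ matrix whose rows in $S$ form $(A_SA_S^T)^{-1}A_S$ and whose other rows are zero. Then

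$$L_SA^Te=e\qquad\text{whenever }\operatorname{supp}e\subseteq S.\tag{7}$$

The first lemma is the usual lexicographic perturbation, with the bounds that we need.

**Lemma 1** *One can compute in polynomial time an integer vector $c$ and an integer $\kappa\ge m+n+2$ with the following properties.*

(1) *$\|A\|\le\kappa$, and $\|L_S\|\le\kappa$ for every independent set $S$.*

(2) *For every $u\in K$ there are an optimal multiplier $\lambda^*$, an independent set $B\supseteq\operatorname{supp}\lambda^*$, and a vector $y$ with $\|y\|\le\kappa$, such that $\sigma=c-Ay$ satisfies $\sigma_i=0$ for $i\in B$ and $\sigma_i\ge1/\kappa$ for $i\notin B$.*

*Proof* Let $\Delta\ge1$ be an integer bound, obtained from Hadamard's inequality, on the absolute values of the subdeterminants of $A$. An *elementary vector* is a nonzero vector $\nu\in\ker A^T$ of minimal support, scaled to have coprime integer entries. By Cramer's rule, $\|\nu\|_\infty\le\Delta$.

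Put $\Gamma=\Delta+1$ and $c_i=\Gamma^mb_i+\Gamma^{m-i}$. Since $\Delta(1+\Gamma+\dots+\Gamma^{k-1})<\Gamma^k$, the sign of $c^T\nu$ is the sign of the first nonzero number among $b^T\nu,\nu_1,\dots,\nu_m$. Thus $c^T\nu\ne0$, and $b^T\nu<0$ implies $c^T\nu<0$.

The polyhedron $\{y:Ay\le c\}$ contains $\Gamma^mX$. So for $u\in K$, both programs in (5) have solutions when $b$ is replaced by $c$. Let $\lambda^*$ solve the minimization problem. Choose a solution $y$ of the maximization problem by solving a nonsingular square subsystem of $Ay=c$ and setting the other coordinates to zero. Then $\|y\|$ has a bound of polynomial size, and every positive entry of $\sigma$ is at least $1/\Delta$.

Let $B=\{i:\sigma_i=0\}$. Complementary slackness gives $\operatorname{supp}\lambda^*\subseteq B$. An elementary vector supported in $B$ would satisfy $c^T\nu=y^TA^T\nu=0$, so $B$ is independent.

Suppose that some feasible $\lambda$ has $b^T\lambda<b^T\lambda^*$. The vector $\lambda-\lambda^*$ is a positive combination of elementary vectors that conform to it in sign [16]. One of them has $b^T\nu<0$, and $\lambda^*+t\nu\ge0$ for small $t>0$. Then $c^T\nu<0$, which contradicts the choice of $\lambda^*$. Hence $\lambda^*$ is an optimal multiplier.

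Finally, Cramer's rule bounds $\|L_S\|$. We take $\kappa$ larger than all these bounds and $\Delta$. □

The next lemma solves a linear system whose rows are selected by the input. Let $\mathbf 1_S$ be the indicator vector of $S$, and $\mathbf 1$ the vector of ones.

**Lemma 2** *There is a small chain that maps $(\omega,\omega\mathbf 1_S,r)$ to $L_Sr$ whenever $S$ is independent and $\|r\|_\infty\le\omega$.*

*Proof* The case $\omega=0$ is trivial, so let $\omega>0$. The number $D=\det(A_SA_S^T)$ is a positive integer, with $D=1$ for $S=\emptyset$, and the matrix $DL_S$ is integral. Both can be computed from $A$ and $S$ in polynomial time [18, Chap. 3].

Hence we can construct, in time polynomial in the size of $A$, a Boolean circuit that maps $\mathbf 1_S$ to the binary digits of $D-1$ and of the entries of $(DL_S)_+$ and $(-DL_S)_+$ [1, Chap. 6]. Represent the truth values by $0$ and $\omega$. Then conjunction is a minimum and negation is subtraction from $\omega$. So a chain produces $\varepsilon\omega$ for each of these digits $\varepsilon$.

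Let $0\le a\le\omega$. If $\varepsilon_0,\dots,\varepsilon_L$ are the digits of an integer $k\ge0$, then

$$\sum_{l}2^l\min\{a,\varepsilon_l\omega\}=ka.\tag{8}$$

Thus a chain can multiply $a$ by any of the computed integers.

To divide $a$ by $D$, let $\varepsilon_l$ be the digits of $D-1$, and minimize

$$\tfrac12\theta^2-a\theta+\sum_l2^l\Big[\tfrac12(\theta-\theta_l)^2+\varepsilon_l\omega\,\theta_l\Big]$$

over $\theta,\theta_0,\dots,\theta_L\ge0$. The Hessian is constant and positive definite, so this is a step of the form (6). Take $\theta=a/D$ and $\theta_l=(\theta-\varepsilon_l\omega)_+$. Each $\theta_l$ is optimal for this $\theta$. By (8), the derivative with respect to $\theta$ is

$$\theta-a+\sum_l2^l\min\{\theta,\varepsilon_l\omega\}=\theta-a+(D-1)\theta=0.$$

The step therefore returns $a/D$.

Now divide each of the numbers $(r_i)_+$ and $(-r_i)_+$ by $D$. Multiply the quotients by the entries of $(\pm DL_S)_+$, and add the products with the appropriate signs. The result is $L_Sr$. □

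In the next two lemmas, $u\in K$ is arbitrary and $\lambda^*,B,y,\sigma$ are as in Lemma 1. The chains do not depend on $u$. Let $\mu_1\ge\dots\ge\mu_m$ be the entries of $\lambda^*$, and put $\mu_{m+1}=0$. Call a vector $g$ *admissible* if $0\le g\le\lambda^*$. For admissible $g$ we write

$$e=\lambda^*-g,\qquad r=u-A^Tg=A^Te.$$

We shall use the inequalities $\kappa\ge4$, $\kappa\ge2\sqrt m$ and $\kappa\ge\sqrt n$.

**Lemma 3** *There is a small chain that maps $(u,g)$, with $g$ admissible, to an admissible vector $g'$ with $\|\lambda^*-g'\|\le\kappa^{-9}\|\lambda^*-g\|$.*

*Proof* Put $\eta=\kappa^{-18}$. The chain computes $\tau=\|r\|_1$ and then

$$\tilde e=\arg\min_{\lambda\ge0}\Big\{\tfrac12\|A^T\lambda-r\|^2+\tfrac12\eta^2\|\lambda\|^2+\eta\tau\,c^T\lambda\Big\}.$$

This is a step (6) with matrix $AA^T+\eta^2I$ and linear term $Ar-\eta\tau c$. The output is

$$g'=g+(\tilde e-\kappa^{-12}\tau\mathbf 1)_+.$$

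By (7), $e=L_Br$. Hence $\|e\|\le\kappa\tau$, while $\tau\le\kappa^2\|e\|$. If $\tau=0$, then $e=\tilde e=0$ and we are done. Assume $\tau>0$.

Let $\zeta=A^T\tilde e-r$. Since $c=\sigma+Ay$ and $\sigma^Te=0$, we have $c^T(\tilde e-e)=\sigma^T\tilde e+y^T\zeta$. Comparing the objective values at $\tilde e$ and $e$ gives

$$\tfrac12\|\zeta\|^2+\eta\tau\,y^T\zeta+\eta\tau\,\sigma^T\tilde e\le\tfrac12\eta^2\kappa^2\tau^2.$$

After completing the square and using $\|y\|\le\kappa$, we obtain

$$\tfrac12\|\zeta+\eta\tau y\|^2+\eta\tau\,\sigma^T\tilde e\le\eta^2\kappa^2\tau^2.$$

Both terms on the left are nonnegative. Therefore $\|\zeta\|\le3\eta\kappa\tau$ and $\sigma^T\tilde e\le\eta\kappa^2\tau$.

Let $e'$ be $\tilde e$ with its entries in $B$ set to zero. Then $\|e'\|\le\kappa\sigma^T\tilde e\le\eta\kappa^3\tau$. The vector $\tilde e-e-e'$ is supported in $B$, so by (7) it equals $L_B(\zeta-A^Te')$. It follows that

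$$\|\tilde e-e\|\le\eta\tau(\kappa^3+3\kappa^2+\kappa^5)\le\eta\kappa^6\tau=\kappa^{-12}\tau.$$

Consequently $g\le g'\le\lambda^*$, and every entry of $\lambda^*-g'$ is at most $2\kappa^{-12}\tau$. Thus $\|\lambda^*-g'\|\le\kappa^{-11}\tau\le\kappa^{-9}\|e\|$. □

Repeating Lemma 3 gives convergence, but not termination. The next lemma jumps over a gap between consecutive entries of $\lambda^*$, however large the gap is.

**Lemma 4** *For each $k\in\{1,\dots,m\}$ there is a small chain that maps $(u,g)$, with $g$ admissible, to an admissible vector $g'$ such that*

$$\|\lambda^*-g\|\le\kappa^{-2}\mu_k\quad\Longrightarrow\quad\|\lambda^*-g'\|\le\kappa^7\mu_{k+1}.$$

*Proof* The chain sorts the entries of $g$ as $g_{(1)}\ge\dots\ge g_{(m)}$ and puts $g_{(m+1)}=0$. It then forms

$$\omega=g_{(k)}-g_{(k+1)},\qquad\beta_i=\min\{g_i,g_{(k)}\}-\min\{g_i,g_{(k+1)}\}.$$

Let $S=\{i:g_i\ge g_{(k)}\}$ if $\omega>0$, and $S=\emptyset$ otherwise. No entry of $g$ lies strictly between $g_{(k+1)}$ and $g_{(k)}$, so $\beta=\omega\mathbf 1_S$ exactly. Also $S\subseteq\operatorname{supp}g\subseteq B$, so $S$ is independent.

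Using Lemma 2, the chain next computes

$$\hat r=\max\{-\omega\mathbf 1,\min\{r,\omega\mathbf 1\}\},\qquad\hat g=g+L_S\hat r,\qquad\delta=\kappa\|u-A^T\hat g\|_1.$$

Its output is $g'=\max\{g,\hat g-\delta\mathbf 1\}$.

The vector $\lambda^*-\hat g$ is supported in $B$. By (7),

$$\|\lambda^*-\hat g\|\le\delta\le\kappa^3\|\lambda^*-\hat g\|.$$

Hence $g\le g'\le\lambda^*$, and every entry of $\lambda^*-g'$ is at most $2\delta$. This gives

$$\|\lambda^*-g'\|\le\|e\|\qquad\text{and}\qquad\|\lambda^*-g'\|\le\kappa^4\|\lambda^*-\hat g\|.\tag{9}$$

Now suppose that $\|e\|\le\kappa^{-2}\mu_k$. If $\mu_{k+1}\ge\mu_k/4$, then the first inequality in (9) proves the claim.

Assume therefore that $\mu_{k+1}<\mu_k/4$. At the indices of the $k$ largest entries of $\lambda^*$ we have $g_i\ge3\mu_k/4$. At all other indices, $g_i<\mu_k/4$. So $S$ consists of those $k$ indices, and $\omega\ge\mu_k/2$. Moreover $\|r\|\le\kappa\|e\|\le\mu_k/4\le\omega$, whence $\hat r=r$.

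Let $e'$ be $e$ with its entries in $S$ set to zero. The entries of $e'$ lie in $[0,\mu_{k+1}]$. By (7),

$$\lambda^*-\hat g=e-L_SA^Te=(I-L_SA^T)e'.$$

Thus $\|\lambda^*-\hat g\|\le(1+\kappa^2)\sqrt m\,\mu_{k+1}\le\kappa^3\mu_{k+1}$. The second inequality in (9) completes the proof. □

Together, the two lemmas give an exact computation.

**Proposition 5** *There is a small chain whose output is an optimal multiplier for $u$, for every $u\in K$.*

*Proof* Start with $g=0$. For $k=1,\dots,m$, apply the chain of Lemma 3 and then the $k$th chain of Lemma 4.

We claim that $\|\lambda^*-g\|\le\kappa^7\mu_k$ before round $k$. This is clear for $k=1$. If it holds for $k$, then Lemma 3 reduces the error to at most $\kappa^{-2}\mu_k$, and Lemma 4 gives the claim for $k+1$. After round $m$ the error is at most $\kappa^7\mu_{m+1}=0$. □

## 3 An explicit form of the distance function

We now compress the whole chain into one positive definite matrix. The data $A$ and $b$ are again rational.

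**Theorem 6** *Suppose that $X=\{x:Ax\le b\}$ is nonempty, with $A$ and $b$ rational. One can compute in polynomial time an integer $p\ge m$, bounded by a polynomial in the size of $A$, and a rational symmetric positive definite $p\times p$ matrix $G$ such that*

$$d_X(z)^2=\max_{\xi\ge0}\big\{2(\bar Az-\bar b)^T\xi-\xi^TG\xi\big\}\qquad\text{for all }z\in\mathbb R^n.\tag{10}$$

*Proof* Take the chain of Proposition 5. Multiplying $M_j$ and $\ell_j$ by the same positive number does not change (6), so we may assume $M_j\succeq2I$ for $j\le J$.

The variables are

$$\xi=(\lambda,h_1,w_1,\dots,h_J,w_J),$$

where $\lambda\in\mathbb R^m$ and $w_j$ has the same length as $h_j$. Thus $p$ is $m$ plus twice the dimension of the chain. Put $h_0=A^T\lambda$, and regard $\ell_j$ as a linear function of $h_0,\dots,h_{j-1}$. Choose an integer $C\ge1$ such that, identically,

$$\|\ell_j\|^2\le C\sum_{i=0}^{j-1}\|h_i\|^2\qquad\text{for }1\le j\le J,\tag{11}$$

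and let $\gamma=1/(C+1)$. Define the residuals

$$r_j=w_j-M_jh_j+\ell_j\quad(1\le j\le J),\qquad r_{J+1}=\lambda-\ell_{J+1},\tag{12}$$

and the quadratic form

$$N(\xi)=\sum_{j=1}^J\gamma^j\big(h_j^Tw_j+\|r_j\|^2\big)+\gamma^{J+1}\|r_{J+1}\|^2.\tag{13}$$

Let $G$ be the symmetric matrix with $\xi^TG\xi=\|A^T\lambda\|^2+N(\xi)$. It can be computed in polynomial time.

We first show that $G$ is positive definite. For every $\xi\in\mathbb R^p$,

$$h_j^Tw_j+\|r_j\|^2=h_j^TM_jh_j+h_j^Tr_j-h_j^T\ell_j+\|r_j\|^2\ge\|h_j\|^2+\tfrac12\|r_j\|^2-\tfrac12\|\ell_j\|^2.$$

Since $C(\gamma+\gamma^2+\cdots)=1$, inequality (11) gives

$$\sum_{j=1}^J\gamma^j\|\ell_j\|^2\le\sum_{j=0}^J\gamma^j\|h_j\|^2.$$

Therefore

$$\xi^TG\xi\ge\tfrac12\sum_{j=0}^J\gamma^j\|h_j\|^2+\tfrac12\sum_{j=1}^{J+1}\gamma^j\|r_j\|^2.$$

If the right side is zero, then all $h_j$ and $r_j$ vanish. Then all $\ell_j$ vanish too, and (12) gives $w_j=0$ and $\lambda=0$. So $G$ is positive definite.

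Next fix $z$, and let $u=z-\Pi_X(z)$. For $\xi\ge0$ we have $N(\xi)\ge0$ and $b^T\lambda\ge\lambda^TA\,\Pi_X(z)$. Hence

$$2(\bar Az-\bar b)^T\xi-\xi^TG\xi\le2u^TA^T\lambda-\|A^T\lambda\|^2\le\|u\|^2=d_X(z)^2.\tag{14}$$

It remains to attain this bound. The point $\Pi_X(z)$ maximizes $u^Tx$ over $X$, so $u\in K$. Run the chain on $u$. Let $h_j$ be the computed vectors, let $w_j=M_jh_j-\ell_j$, and let $\lambda$ be the output.

The optimality conditions of (6) give $h_j\ge0$, $w_j\ge0$ and $h_j^Tw_j=0$. Since $\lambda$ is an optimal multiplier, we have $\lambda\ge0$, $A^T\lambda=u$ and $b^T\lambda=u^T\Pi_X(z)$. Thus $\xi\ge0$, $N(\xi)=0$, and equality holds throughout (14). □

Because $G$ is invertible, the maximum in (10) can be turned into a minimum, with or without sign constraints.

**Corollary 7** *Let $W=G^{-1}$, let $\rho>\|W\|$ be an integer, and let $V=(G-\rho^{-1}I)^{-1}$. Then $V$ is positive definite, (3) holds, and*

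$$d_X(z)^2=\min_{v\in\mathbb R^p}\Big\{v^TVv+\rho\,\|(\bar Az-\bar b-v)_+\|^2\Big\}\qquad\text{for all }z\in\mathbb R^n.\tag{15}$$

*The minimizers in (3) and (15) are unique and are Lipschitz continuous functions of $z$.*

*Proof* The smallest eigenvalue of $G$ exceeds $1/\rho$, so $V$ is positive definite. Let $a=\bar Az-\bar b$, and let $\xi$ be the maximizer in (10). It is a Lipschitz function of $a$, because $G$ is positive definite. The vector $s=G\xi-a$ satisfies $s\ge0$ and $s^T\xi=0$. In particular, $d_X(z)^2=\xi^TG\xi$.

At this $s$, the objective in (3) has gradient $2W(a+s)=2\xi$. So $s$ is optimal, with value $\xi^TG\xi$.

Now let $v=G\xi-\xi/\rho$. Then $Vv=\xi$ and $(a-v)_+=(\xi/\rho-s)_+=\xi/\rho$. Hence the objective in (15) has zero gradient at $v$, and its value there is again $\xi^TG\xi$.

Both objectives are strongly convex, which gives uniqueness. □

## 4 Stationary points, minimizers, and convexity

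Put $H_\alpha(x)=\Pi_X(z_\alpha(x))$. We use the following results of Li and Peng [12, Lemmas 1 and 2, Theorems 3, 6 and 11].

**Lemma 8** *Suppose that $\alpha>0$ and $\alpha\|\nabla^2f(x)\|<1$ for all $x\in\mathbb R^n$. Then $P_\alpha$ is continuously differentiable, and*

$$\nabla P_\alpha(x)=\frac1\alpha\big(I-\alpha\nabla^2f(x)\big)\big(x-H_\alpha(x)\big).\tag{16}$$

*The stationary points, local minimizers and global minimizers of $P_\alpha$ on $\mathbb R^n$ are, respectively, the KKT points, local minimizers and global minimizers of (1). At each of these points, $P_\alpha=f$.*

The explicit function (4) inherits these properties.

**Theorem 9** *Suppose that $X$ is a nonempty rational polyhedron, $\alpha>0$, and $\alpha\|\nabla^2f(x)\|<1$ for all $x\in\mathbb R^n$. Let $V$ and $\rho$ be as in Corollary 7. Then the following statements hold.*

(1) *$\Psi_\alpha$ is continuously differentiable on $\mathbb R^{n+p}$ and strongly convex in $v$, and $\min_v\Psi_\alpha(x,v)=P_\alpha(x)$.*

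(2) *The map $(x,v)\mapsto x$ sends the stationary points, local minimizers and global minimizers of $\Psi_\alpha$ bijectively onto the KKT points, local minimizers and global minimizers of (1), respectively.*

(3) *At every stationary point, $\Psi_\alpha(x,v)=f(x)$.*

*Proof* Statement (1) follows from (2), (4) and (15). Let $v(x)$ be the minimizer of $\Psi_\alpha(x,\cdot)$, which is continuous in $x$ by Corollary 7.

The differentiable function $\Psi_\alpha(\cdot,v(x))-P_\alpha$ is nonnegative and vanishes at $x$. Hence

$$\nabla_x\Psi_\alpha(x,v(x))=\nabla P_\alpha(x).$$

By convexity, $\nabla_v\Psi_\alpha(x,v)=0$ if and only if $v=v(x)$. So $(x,v)$ is stationary if and only if $v=v(x)$ and $\nabla P_\alpha(x)=0$.

Suppose that $x$ is a local (or global) minimizer of $P_\alpha$. For all $x'$ near $x$ (or all $x'$) and all $v'$,

$$\Psi_\alpha(x',v')\ge P_\alpha(x')\ge P_\alpha(x)=\Psi_\alpha(x,v(x)).$$

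Thus $(x,v(x))$ is a local (or global) minimizer of $\Psi_\alpha$.

Conversely, let $(x,v)$ be a local (or global) minimizer of $\Psi_\alpha$. Then $v=v(x)$. By the continuity of $v(\cdot)$,

$$P_\alpha(x')=\Psi_\alpha(x',v(x'))\ge\Psi_\alpha(x,v)=P_\alpha(x)$$

for all $x'$ near $x$ (or all $x'$). Statements (2) and (3) now follow from Lemma 8. □

For quadratic objectives we obtain the following extension of [11] and of [12, Corollary 14], from bound constraints to arbitrary rational linear constraints.

**Corollary 10** *Suppose that $f(x)=\frac12x^TQx+q^Tx$, with $Q$ symmetric, $\alpha>0$ and $\alpha\|Q\|<1$. Then $\Psi_\alpha$ is a differentiable piecewise quadratic function with the properties in Theorem 9. It is convex if $Q$ is positive semidefinite, and strongly convex if $Q$ is positive definite.*

*Proof* The first three terms of (4) form a quadratic function with Hessian $\operatorname{diag}(Q-\alpha Q^2,\,V/\alpha)$. The eigenvalues of $Q-\alpha Q^2$ have the same signs as those of $Q$. Since $z_\alpha$ is affine, the last term of (4) is convex and piecewise quadratic. □

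Using (3) in place of (15) gives a quadratic program with bound constraints only.

**Corollary 11** *Let $f(x)=\frac12x^TQx+q^Tx$ have rational coefficients, with $Q$ symmetric, and let $X$ be a nonempty rational polytope. One can compute in polynomial time a quadratic program over the cube $[0,1]^{n+p}$ and an affine map from $\mathbb R^{n+p}$ to $\mathbb R^n$ with the following properties.*

(1) *The map sends the KKT points, local minimizers and global minimizers of the new program bijectively onto those of (1), and it preserves their objective values.*

(2) *The Hessian of the new program has the same numbers of negative and zero eigenvalues as $Q$.*

*Proof* Choose a rational $\alpha>0$ with $\alpha\|Q\|<1$. Write $a(x)=\bar Az_\alpha(x)-\bar b$ and $\|a\|_W^2=a^TWa$, and define

$$\Phi(x,s)=f(x)-\frac\alpha2\|\nabla f(x)\|^2+\frac1{2\alpha}\|a(x)+s\|_W^2.$$

In the coordinates $(x,a(x)+s)$, the Hessian of $\Phi$ is $\operatorname{diag}(Q-\alpha Q^2,\,W/\alpha)$. This proves (2).

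By (3), $\min_{s\ge0}\Phi(x,s)=P_\alpha(x)$, and the minimizer $s(x)$ is unique and continuous. Comparison with $s=0$ gives $\|s(x)\|_W\le2\|a(x)\|_W$. So we can compute a box $\Omega$ containing $X$ in its interior, and an integer $U$ with $s(x)<U\mathbf 1$ for all $x\in\Omega$. The new program minimizes $\Phi$ over $\Omega\times[0,U]^p$, rescaled to the unit cube. The affine map is the projection onto $x$.

Let $(x,s)$ be a KKT point of the new program. Strict convexity in $s$ gives $s=s(x)$. As in the proof of Theorem 9, $\nabla_x\Phi(x,s)=\nabla P_\alpha(x)$. Since $H_\alpha(x)\in\Omega$, formula (16) yields

$$0\le\nabla P_\alpha(x)^T(H_\alpha(x)-x)=-\frac1\alpha(x-H_\alpha(x))^T(I-\alpha Q)(x-H_\alpha(x)).$$

Therefore $x=H_\alpha(x)$, and $x$ is a KKT point of (1). Conversely, if $x$ is a KKT point of (1), then $\nabla P_\alpha(x)=0$, so $(x,s(x))$ is a KKT point of the new program. Its value is $f(x)$.

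All these points $x$ lie in the interior of $\Omega$. The argument in the proof of Theorem 9, with $s(\cdot)$ in place of $v(\cdot)$, therefore matches the local minimizers. It also matches the global minimizers, because $P_\alpha$ attains its minimum over $\mathbb R^n$ at a point of $X\subset\Omega$. □

## 5 Size of explicit forms

The formula of [12] for a box has no auxiliary variables. No formula of that shape exists for a planar wedge whose angle lies in $(0,\pi)$ and is not a right angle. To see this, consider a quadratic function plus a linear combination of terms $(\ell(z))_+^2$, with $\ell$ affine. The jump of its Hessian across a line is the same at all but finitely many points of that line. The Hessian of $d_X^2$, however, jumps across an edge of the wedge and does not jump across the prolongation of that edge.

The appended zero rows cannot be dispensed with either, although few of them may suffice.

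**Proposition 12** *Let $n\ge2$, and let $X=\{x:-x\le0,\ \mathbf 1^Tx\le1\}$ be given by these $n+1$ inequalities. Then (10) holds for some positive definite $G$ of order $3n+1$, and for no positive definite $G$ of order $n+1$.*

*Proof* The chain $h_j=(u_j-h_1-\dots-h_{j-1})_+$, $j=1,\dots,n$, has sum $\max\{0,u_1,\dots,u_n\}$. An optimal multiplier is given by $\lambda_{n+1}=\sum_jh_j$ and $\lambda_i=\lambda_{n+1}-u_i$ for $i\le n$. Using this chain in the proof of Theorem 6 gives $p=3n+1$.

Suppose now that (10) holds with $p=n+1$. Divide by two and take convex conjugates to get

$$\tfrac12\|u\|^2+\max_{x\in X}u^Tx=\min\{\tfrac12\xi^TG\xi+b^T\xi:\ A^T\xi=u,\ \xi\ge0\}.$$

Let $\lambda\ge0$ have a zero entry, and take $u=A^T\lambda$. The feasible set on the right is $\{\lambda+t\mathbf 1:t\ge0\}$, and $b^T\mathbf 1=1$. By (5), $\max_{x\in X}u^Tx=b^T\lambda$.

If $\|\lambda\|$ is small, the minimum on the right is attained at $t=0$. Thus $\lambda^TG\lambda=\|A^T\lambda\|^2$. Since $n+1\ge3$, this applies to all small nonnegative $\lambda$ with at most two nonzero entries. Hence $G=AA^T$, which is singular. □

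We finally ask which polyhedra admit short convex formulas of any similar kind. A *convex spline form* for $X$ with $k$ hinges is a function

$$\varphi(z,w)=\varphi_0(z,w)+\sum_{i=1}^k\rho_i\,(\ell_i(z,w))_+^2\qquad\text{such that}\qquad d_X(z)^2=\min_w\varphi(z,w),$$

where $\varphi_0$ is a convex quadratic function, the $\ell_i$ are affine, and $\rho_i>0$. An *extended formulation* of $X$ is a linear system whose solution set has $X$ as a coordinate projection.

**Proposition 13** *Let $X$ be a nonempty rational polyhedron.*

(1) *A rational extended formulation of $X$ yields a rational convex spline form whose size is polynomial in that of the formulation.*

(2) *A convex spline form with $k$ hinges yields an extended formulation consisting of equations and at most $k$ inequalities. If the form is rational, the formulation can be taken rational, with size polynomial in that of the form.*

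*Proof* If $X$ is the projection of $Y$, then $d_X(z)^2=\min_wd_Y(z,w)^2$. Applying (15) to $Y$ proves (1).

For (2), note that $\varphi\ge0$ and that $X$ is the projection of the set $Z$ of minimizers of $\varphi$. Fix $y^0\in Z$, and write $\varphi_0(y)=\frac12y^TEy+d^Ty+d_0$. If $y\in Z$, then $\varphi$ is constant on the segment from $y^0$ to $y$. Each of its convex summands is therefore affine on that segment. It follows that

$$E(y-y^0)=0,\qquad(\ell_i(y))_+=(\ell_i(y^0))_+\ \ (1\le i\le k),\qquad d^T(y-y^0)=0.$$

Conversely, these conditions imply $y\in Z$. Each of the $k$ middle conditions is one linear equation or one linear inequality.

For rational data, minimizing $\varphi$ is a rational convex quadratic program, so $y^0$ can be chosen of polynomial size. □

The least size of a rational convex spline form is thus polynomially equivalent to the least size of a rational extended formulation. Rothvoss [17] proved that every extended formulation of the perfect matching polytope of a complete graph on $k$ vertices, with $k$ even, has $2^{\Omega(k)}$ inequalities. Every convex spline form for that polytope therefore has $2^{\Omega(k)}$ hinges.

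## 6 Conclusion

For every nonempty rational polyhedron, the squared distance is the partial minimum of an explicit convex piecewise quadratic function of polynomial size, which is strongly convex in its auxiliary variables. This removes the projection from the exact penalty function of Li and Peng for all rational linear constraints, without a constraint qualification and under their bound on the Hessian of the objective. For rational quadratic programs over polytopes, general linear constraints produce no KKT points or minimizers that bound constraints cannot reproduce exactly in polynomially many variables.

The results are structural, and we make no claim of numerical efficiency. The polynomial bound on $p$ is large in general, and $G$ is badly conditioned. Part of this ill-conditioning is unavoidable, since (3) implies $d_X(z)\le\|W\|^{1/2}\|(Az-b)_+\|$, so that $\|W\|^{1/2}$ is at least the Hoffman constant. We do not know whether $p$ can be bounded by a polynomial in $m$ and $n$ alone, for arbitrary real data. The dependence of $p$ on the size of $A$ enters only through Lemma 2. Curved constraints and objectives with unbounded Hessian are not covered.
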